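# A Replication Threshold for Subgoal Design in Tabular Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that practices on random environments must decide how many trials to spend on each one. Wang, Poloczek and Jiang (2019) make this choice by Bayesian optimization and prove an asymptotic guarantee for the subgoals they recommend. We determine the worst-case training cost of the best possible method, as a function of the number $q$ of trials allowed per environment. Consider $M$ candidate designs, a known learner with bounded scores, trials of $\tau$ interactions, and an arbitrary distribution of environments on $m$ state-action pairs. Suppose that $M\ge m/\varepsilon$ and that $m$ and $\tau$ exceed polylogarithmic lower limits. Then finding an $\varepsilon$-optimal design costs $M\tau\varepsilon^{-2}\min\{1,m/q\}$ interactions when $q$ is below $m/\varepsilon$, and $m\tau\varepsilon^{-2}$ when $q$ is above it. Both the costs and the threshold hold up to factors polylogarithmic in $M$, $m$ and $1/\varepsilon$. The upper bound replays every design on logged transitions and draws the number of trials per environment from a heavy-tailed law. The lower bound holds for greedy Q-learning with fixed tie-breaking and $O(\log M)$ subgoals with Gaussian potentials.

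## 1 Introduction

This paper asks how much practice is needed to choose an exploration strategy in reinforcement learning (RL). We use the setting of Y. Wang, Poloczek and Jiang (2019), in which (1) environments are drawn from an unknown distribution, (2) a fixed learner is guided by a sequence of shaped subgoals, and (3) every training interaction is charged. Their algorithm, Bayesian exploratory subgoal design (BESD), picks a design, a trial length and a number of replications for each training environment. Under their Gaussian process model, it finds the best of finitely many candidate designs in the limit. The guarantee does not say what this costs, what a different method could achieve, or how much the limit on replications matters.

Two simple strategies suggest the range of possible answers. Suppose there are $M$ designs, $m$ state-action pairs, and $\tau$ interactions in a trial.

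1. *Evaluate the designs separately.* Accuracy $\varepsilon$ costs about $M\tau/\varepsilon^2$ interactions, and one trial per environment is enough. However, $M$ can be exponential in the number of subgoals.

2. *Record each environment and simulate.* If any state-action pair could be sampled on demand, $\tau$ samples of each would let us simulate a trial of every design. The total cost would be about $m\tau\varepsilon^{-2}\log M$, using the equivalent of $m$ trials per environment.

A practicing agent cannot use the second strategy, because it must reach a state before it can sample there. We show that the same total cost is still attainable, up to logarithms. It requires the freedom to spend about $m/\varepsilon$ trials on a few environments, while spending about $m$ on a typical one.

**Main Contributions.** All results concern finite state and action spaces, bounded scores, and a learner whose code can be run on logged data. Computation is not charged.

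1. We determine the minimax training cost when at most $q$ trials are allowed per environment (Corollary 1). For $M\ge m/\varepsilon$, $m\gtrsim\log^2M$ and $\tau\gtrsim\log M\log m$, it is as follows, with polylogarithmic factors in $M,m,1/\varepsilon$ omitted from both columns.

   | Trials per environment | Minimax cost |
   |---|---|
   | $q\le m$ | $M\tau/\varepsilon^2$ |
   | $m\le q\le m/\varepsilon$ | $(m/q)\,M\tau/\varepsilon^2$ |
   | $q> m/\varepsilon$ | $m\tau/\varepsilon^2$ |

   The last two rows do not meet. Within a polylogarithmic window around $q=m/\varepsilon$, the cost falls by a factor of about $M\varepsilon/m$.

2. We give an algorithm that attains these costs for every learner and every distribution of environments (Theorem 1). It fits neither a transition model nor a model of the training curve.

3. We show that two common restrictions are expensive in the worst case. Using one design per environment, as BESD does, costs $\Omega(M\tau/\varepsilon^2)$ for every $q$ (Theorem 3). Giving all environments the same budget costs $\Omega(\tau\min\{M/\varepsilon,\,m/\varepsilon^3\})$ (Corollary 2).

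4. For a full grid of designs with $k\lesssim m$ subgoals and no cap on $q$, we show that the optimal worst-case cost is $km\tau/\varepsilon^2$, up to factors polylogarithmic in $m$ and $1/\varepsilon$ (Theorems 1 and 3).

All lower bounds use greedy Q-learning with fixed tie-breaking. Section 2 places the results among earlier ones, and Section 3 defines the problem. Section 4 gives the algorithm and Section 5 the hard domains. The longer proofs are in the appendices.

## 2 Related Work

Evaluating many policies on shared samples goes back to the trajectory trees of Kearns et al. (1999), which require a generative model. Mandel et al. (2016) evaluate learning algorithms by feeding them logged outcomes from one queue per state-action pair. Our replay step is theirs.

The closest algorithm that collects its own data is the online trajectory synthesis of R. Wang et al. (2020), whose analysis also uses quantiles of visit counts. It evaluates $M$ policies in one environment with about $m^3\varepsilon^{-3}\log M$ episodes. Dann et al. (2023) and Chen et al. (2025) give instance-dependent bounds, polynomial in the horizon, for Markov policies in one environment. Guo et al. (2026) select among online algorithms using ensembles of fitted simulators. Our question differs in that the environment is redrawn and the data from each draw are limited. Without a cap, Theorem 1 needs about $m\varepsilon^{-2}\log M$ trials in total, across all environments and for arbitrary history-dependent learners.

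Sharma and Suggala (2025) tune bandit algorithms over a distribution of tasks and bound both the number of tasks and the data per task. For them, pulling every arm $\tau$ times per task suffices at any accuracy, and they leave optimal data collection open. Theorem 2 shows that in Markov decision processes (MDPs) the allowance per task must grow like $1/\varepsilon$ if the total cost is to be logarithmic in $M$. Work on multi-task RL and latent MDPs gives bounds that depend on the number of distinct environments (Brunskill and Li, 2013; Kwon et al., 2021). That number is unrestricted here.

Several of our tools are borrowed. Randomized truncation with inverse-probability weights is due to McLeish (2011) and Rhee and Glynn (2015). Improvements from $\varepsilon^{-3}$ to nearly $\varepsilon^{-2}$ are familiar from multilevel Monte Carlo (Giles, 2008). Raising the weight of items that a random sample fails to cover follows Clarkson (1995). The lower bound hides a parity from an observer who sees few attributes of each example, as in Ben-David and Dichterman (1998). It also uses the list-recovery property of random codes (see Guruswami and Indyk, 2001). Our contribution is the dependence of the cost on $q$, including the threshold, together with the algorithm and constructions that establish it.

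## 3 Problem Formulation

An environment $\xi$ is an MDP on common finite spaces $\mathcal S$ and $\mathcal A$, with $|\mathcal S||\mathcal A|\le m$. Using a pair $x=(s,a)$ produces an *outcome*, consisting of a reward and a next state, whose law depends only on $\xi$ and $x$. The agent may reset to a fixed start state at any time. A random start can be represented by one additional state.

### 3.1 Subgoals and Trials

A design $\theta$ specifies $k$ ordered subgoals. Subgoal $i$ has a set of states that complete it and a potential $\Phi_i$ that is largest on that set. The learner keeps a counter of completed subgoals. While the counter equals $i-1$, it adds $\gamma\Phi_i(s')-\Phi_i(s)$ to the reward of each transition $s\to s'$.

The upper bound uses only the following abstraction. There is a set $\Theta'$ of $M$ designs. A *trial* of $\theta$ runs a known, possibly randomized program from the start state for at most $\tau$ interactions. The program then computes a score $Y\in[-1,1]$. We write $u(\theta)=\mathbb E Y$, averaging over the environment and the trial. The spaces and the $M$ programs together form a *design problem*.

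Y. Wang et al. score a design by the discounted value of the policy learned in $\tau_{\max}$ steps. To cover this objective, append an $H$-step evaluation rollout and set $\tau=\tau_{\max}+H$. If all discounted partial returns lie in $[-1,1]$, the truncation changes $u$ by at most $\gamma^H$.

### 3.2 Training with a Replication Cap

A *method* may draw independent environments, take arbitrary actions in them, return to earlier ones, and record all outcomes. It has *cap* $q\in\mathbb N$ if it makes at most $q\tau$ interactions in any one environment. It is *$\varepsilon$-correct* if, for every distribution of environments, its output $\hat\theta$ satisfies
$$u(\hat\theta)\ge\max_{\theta\in\Theta'}u(\theta)-\varepsilon$$
with probability at least $3/4$. Its *cost* is the expected total number of interactions, maximized over distributions.

Let $\mathcal C(q)$ be the least cost of an $\varepsilon$-correct method with cap $q$, for the worst design problem with parameters $m,M,\tau$. A *single-design method* uses each environment only for trials of one design, possibly cut short. BESD is such a method. Throughout, $0<\varepsilon\le1/8$, and $c,C$ denote positive absolute constants.

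## 4 The Quota Replay Algorithm

The algorithm runs a random selection of designs in each environment and replays all designs on the recorded outcomes. A replay may run out of data, and simply discarding it would bias the estimate. We therefore measure how much data each replay needs and reweight it accordingly.

### 4.1 Quotas and Ranks

Let $\nu_z(x)$ be the number of times trial $z$ uses the pair $x$. Fix an integer $j\ge1$. Given *pilot* trials $z_1,\dots,z_R$, define the *quota*
$$c_r(x)=\text{the $j$th largest of }\nu_{z_1}(x),\dots,\nu_{z_r}(x),$$
with $c_r(x)=0$ for $r<j$. Quotas are nondecreasing in $r$. The *rank* of another trial $z$ is
$$\rho(z)=\min\{r\in\{1,\dots,R\}:\ \nu_z(x)\le c_r(x)\text{ for all }x\},$$
or $\infty$ if there is no such $r$.

The outcomes used in a replay come from separate *supply* trials. This makes the replay independent of the quotas, given the environment.

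### 4.2 Quota Replay

For a failure probability $\beta\in(0,1)$, set
$$a=\varepsilon/4,\qquad L=\ln(16M/\beta),\qquad N=\lceil64L/a^2\rceil,\qquad b^*=\lceil3/a\rceil,$$
$$j=\lceil\log_2(8mN/\beta)\rceil,\qquad h=\lceil2+2\ln b^*\rceil,\qquad \bar m=mjh.$$
Thus $\bar m=O\big(m\log(1/\varepsilon)\log(mL/(\varepsilon\beta))\big)$. When $q\ge2\bar m$, also set
$$b=\min\{b^*,\lfloor q/(2\bar m)\rfloor\},\qquad R=b\bar m,\qquad \omega(r)=\max\{1,r/\bar m\}.$$
We write $r\wedge r'$ for $\min\{r,r'\}$.

**Algorithm 1: Quota Replay**

*Stage 1.* Set $W_1(\theta)=1$ for all $\theta$. For $t=1,\dots,N$:

1. Let $p_t\propto W_t$. Draw a new environment. Independently draw $K_t\in\{1,\dots,R\}$ with $\mathbb P(K_t\ge r)=1/\omega(r)$ for $r\le R$.
2. Run $K_t$ pilot trials and $K_t$ supply trials, with designs drawn independently from $p_t$. For each $x$, list in order the outcomes seen at $x$ in the supply trials. Abort with an arbitrary output if some list is shorter than $c_{K_t}(x)$.
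3. Replay each $\theta$ with fresh internal randomness, answering its $i$th use of $x$ with the $i$th entry of that list. Stop the replay if it is about to exceed a quota $c_{K_t}(x)$. This reveals $\rho\wedge K_t$, and it reveals the score $Y$ if $\rho\le K_t$.
4. For each $\theta$, set
$$X_t(\theta)=\begin{cases}\omega(\rho)Y&\text{if }\rho\le K_t,\\0&\text{otherwise,}\end{cases}\qquad g_t(\theta)=\frac1{\bar mb^2}\sum_{r=1}^{\rho\wedge K_t}\omega(r),$$
and $W_{t+1}(\theta)=W_t(\theta)(1+g_t(\theta))$.

*Stage 2.* If $b=b^*$, set $\hat\Delta\equiv0$. Otherwise, split $\Theta'$ into $\lceil M/R\rceil$ blocks of at most $R$ designs. For each block, repeat the following $N'=\lceil N/b\rceil$ times:

1. Draw a new environment and a uniform $t\in\{1,\dots,N\}$. Run $R$ pilots with designs drawn independently from $p_t$.
2. Run one real trial of each design in the block and record $Y\mathbf 1\{\rho>R\}$.

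Let $\hat\Delta(\theta)$ be the mean of the records for $\theta$.

*Output* a maximizer of $\hat u(\theta)=N^{-1}\sum_tX_t(\theta)+\hat\Delta(\theta)$.

The weights carry over between environments, so a design that tends to need many pilots is practiced more often. Stage 2 estimates the contribution of trials whose rank is too large for the cap.

**Theorem 1.** *For every design problem and every $q\ge1$, there is a method with cap $q$ whose estimates satisfy $\max_\theta|\hat u(\theta)-u(\theta)|\le\varepsilon/2$ with probability at least $1-\beta$, for every distribution of environments. Its cost is at most*
$$\frac{C\tau L}{\varepsilon^2}\,\min\Big\{M,\ \ \bar m\ln\frac1\varepsilon+\frac{M\bar m}{q}\,\mathbf 1\Big\{q<\frac{32\bar m}{\varepsilon}\Big\}\Big\}.\tag{1}$$

The method is either Algorithm 1 or separate evaluation of the designs. With $\beta=1/4$ it is $\varepsilon$-correct. The proof is in Appendix A.

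## 5 Lower Bounds

We use one learner throughout: tabular Q-learning (Watkins and Dayan, 1992) on pairs of state and counter. It has step size $\alpha\in(0,1]$, discount $\gamma\in(0,1)$ and actions $\{0,1\}$. It starts from the zero table, acts greedily, breaks ties toward action 0, and does not reset during a trial.

States have positions in the plane. A subgoal at a point $y$ is completed at the states nearest to $y$, and its potential is $w_1\exp(-\|s-y\|^2/w_2)$ with $w_1,w_2>0$. We choose the unit of length so that $\gamma e^{1/w_2}>1$.

The score is the extrinsic reward collected in the trial, clipped to $[-1,1]$. If $\gamma\ge1-\varepsilon/\tau$, Theorems 2 and 3 also hold for the objective of Y. Wang et al., the discounted value of the final greedy policy.

Write $[n]=\{1,\dots,n\}$. A design $\theta\in[n]^k$ puts subgoal $i$ at $(\theta_i,3ni)$. States at $(0,3ni)$ are called *landmark $i$*, and all other states lie on $[1,n]\times\{0\}$. Subgoal $i$ is therefore completed at landmark $i$, while $\theta_i$ steers the learner through the potential. Unless stated otherwise, rewards are zero and both actions have the same effect.

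**The Gate.** The start state returns to itself with probability $1-\delta/\tau$ and otherwise leads into the domain. We call the latter event a *passage*. The number $\delta\in[8\varepsilon,1]$ is a parameter of the environment.

**The Selector.** Take a balanced binary search tree whose leaves, called *ports*, are $1,\dots,n$. A node that splits between $t$ and $t+1$ has four states: $\ell,\ell^\circ$ at $(t,0)$ and $s,s^\circ$ at $(t+1,0)$. It is entered at $s$. Action 0 moves $s\to\ell$ and $\ell\to s$. Action 1 moves $s\to s^\circ$ and $\ell\to\ell^\circ$. From $\ell^\circ$ the agent enters the left child, and from $s^\circ$ the right child. Ports are exits rather than states, so a selector has $4(n-1)$ states.

**The Parity Domain.** An environment is an array of signs $\xi\in\{\pm1\}^{k\times n}$. For each layer $i\in[k]$ and each *track* $\sigma\in\{\pm1\}$, there is a selector and a copy of landmark $i$. The gate leads to the selector of layer 1 on track $+1$. Port $v$ of layer $i$ on track $\sigma$ leads to landmark $i$ on track $\sigma\xi_{i,v}$, and this landmark leads to the next selector on its track. Landmark $k$ on track $\sigma$ leads to an absorbing sink with reward $\sigma$. There are at most $16kn$ state-action pairs. The route through ports $\theta_1,\dots,\theta_k$ earns
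$$\chi_\theta(\xi)=\prod_{i=1}^k\xi_{i,\theta_i}.$$

**The Context Domain.** An environment consists of an index $I\in[k]$ and signs $\xi\in\{\pm1\}^n$. There is one copy of each landmark. The gate leads through landmarks $1,\dots,I-1$ to a single selector, whose port $v$ leads to the sink with reward $\xi_v$. For $k\le n$ there are at most $10n$ state-action pairs.

**Theorem 2.** *Let $M\ge2$, $k=\lceil\log_2(2M)\rceil$, $m\ge256k^2$, $n=16\lfloor m/(256k)\rfloor$ and $\tau\ge12k\lceil\log_2n\rceil$. There is a set $\Theta'\subseteq[n]^k$ of $M$ designs for the parity domain such that:*

*(a) every $\varepsilon$-correct method with cap $q\le n/(800\varepsilon)$ costs at least $c\,M\tau\varepsilon^{-2}\min\{1,n/q\}$;*

*(b) every $\varepsilon$-correct method costs at least $c\,\tau\varepsilon^{-2}\min\{M,n\}$.*

Here $m/(32k)\le n\le m/(16k)$, so the domain has at most $m$ pairs.

**Theorem 3.** *Let $\Theta'=[n]^k$, with $n\ge2$ and $\tau\ge12k\lceil\log_2n\rceil$.*

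*(a) In the parity domain, every $\varepsilon$-correct single-design method costs at least $c\,n^k\tau/\varepsilon^2$.*

*(b) In the context domain, if $n\ge\max\{k,8\}$ and $\varepsilon\le1/32$, every $\varepsilon$-correct method costs at least $c\,kn\tau/\varepsilon^2$.*

The proofs are in Appendices B and C. On the problem in Theorem 3(a), uncapped Quota Replay costs $k^2n\tau/\varepsilon^2$ up to factors polylogarithmic in $k,n,1/\varepsilon$. Its worst-case saving over any variant of BESD that keeps one design per environment is thus exponential in $k$. On the problem in Theorem 3(b), it matches the lower bound up to factors polylogarithmic in $n$ and $1/\varepsilon$.

**Corollary 1.** *Assume the conditions of Theorem 2 and $M\ge m/\varepsilon$, and define $\bar m$ with $\beta=1/4$. Up to factors polylogarithmic in $M,m,1/\varepsilon$,*
$$\mathcal C(q)\asymp\begin{cases}M\tau\varepsilon^{-2}\min\{1,m/q\}&\text{if }q\le n/(800\varepsilon),\\[2pt] m\tau\varepsilon^{-2}&\text{if }q\ge32\bar m/\varepsilon.\end{cases}$$

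**Proof.** Both $n$ and $\bar m$ equal $m$ up to such factors. In the first range $q\le m/\varepsilon\le M$, so $\bar m\le M\bar m/q$, and (1) matches Theorem 2(a). In the second range the indicator in (1) vanishes, and (1) matches Theorem 2(b). ∎

**Corollary 2.** *On the problem of Theorem 2, suppose an $\varepsilon$-correct method draws a fixed number $N_0$ of environments and makes exactly $q\tau$ interactions in each. Its cost is at least $c\,\tau\min\{M/\varepsilon,\ m/\varepsilon^3\}$.*

**Proof.** If $q\le n/(800\varepsilon)$, Theorem 2(a) gives $cM\tau/\varepsilon$. Otherwise, use the distributions $\mathcal D_\theta$ and $\mathcal D_0$ of Appendix B with $\delta=1$ and $\eta=4\varepsilon$. Under $\mathcal D_\theta$ the method outputs $\theta$ with probability at least $3/4$. Moreover, $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)$ is at most the chi-squared divergence, which is $\eta^2$. Data processing with a uniform $\theta$ gives
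$$N_0\eta^2\ge\mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/M)\big)\ge ck.$$
Hence $N_0q\tau\ge c\,kn\tau/\varepsilon^3$, and $kn\ge m/32$. ∎

## 6 Conclusion

In tabular environments, the cap on replications decides whether the worst-case cost of subgoal design is proportional to the number of candidates or to its logarithm. The change occurs near $m/\varepsilon$ trials, although the average environment needs only about $m$.

We have not determined the logarithmic factors or the cost inside the threshold window. The lower bounds use a greedy learner and contrived environments whose scores are not typical of a smooth prior. They are therefore consistent with the Bayesian guarantee and the experiments for BESD. Quota Replay also simulates every design in each Stage 1 environment, so its saving is in interactions rather than computation.

## A Proof of Theorem 1

We use the inequality of Freedman (1975). Let $S$ be a sum of martingale differences, each bounded by $A$ in absolute value, and let $V$ be the sum of their conditional variances. For $y,v>0$,
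$$\mathbb P(|S|\ge y,\ V\le v)\le2\exp\Big(-\frac{y^2}{2v+2Ay/3}\Big).\tag{2}$$

**Lemma 1.** *Fix an environment and a distribution $p$ on designs. Consider independent trials with designs drawn from $p$.*

*(a) A trial independent of the $R$ pilots satisfies $\mathbb E[\rho\wedge R]\le\bar m$.*

*(b) With $r$ pilots and $r$ supply trials, the probability that some supply list is shorter than $c_r(x)$ is at most $m2^{-j}$.*

**Proof.** (a) Fix $x$ and $j\le r\le R$. If $\nu_z(x)>c_r(x)$, then fewer than $j$ of the first $r$ pilots have a count at least as large as that of $z$. Among any $r+1$ numbers, at most $j$ have fewer than $j$ others at least as large. By exchangeability, the event has probability at most $j/(r+1)$. A union bound gives $\mathbb P(\rho>r)\le mj/(r+1)$, which holds trivially for $r<j$ as well. Hence
$$\mathbb E[\rho\wedge R]\le\sum_{r=1}^R\min\{1,mj/r\}\le mj\,(1+\ln(bh))\le mjh.$$
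The last step uses $1+\ln b\le h/2$ and $\ln h\le h/2$.

(b) There is nothing to prove if $r<j$. Otherwise, order the $2r$ trials by their count at $x$, breaking ties at random. If the list at $x$ is too short, every supply count is below $c_r(x)$, so the top $j$ trials are all pilots. This has probability $\prod_{i=0}^{j-1}(r-i)/(2r-i)\le2^{-j}$. Sum over $x$. ∎

**An ideal process.** In round $t$, given the past and the new environment, generate the following independently:

- the number $K_t$;
- $R$ pilot trials, of which the algorithm runs only the first $K_t$;
- for each $x$, an infinite list of independent outcomes at $x$;
- the designs of the supply trials, and the internal randomness of the supply trials and replays.

Consider any procedure that answers each use of $x$ with the first entry of that list it has not yet read. It sees exactly the law of real interaction, because the unread entries remain independent with their original laws given what it has read.

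We may therefore generate the supply trials consecutively from these lists. We also define a complete replay of each $\theta$, starting again from the top of the lists. Its score is $Y_t(\theta)$ and its rank is $\rho_t(\theta)$. Given the environment and the past, this replay has the law of a real trial of $\theta$ and is independent of the pilots and of $K_t$. We will not need it to be independent of the supply trials or of other replays.

The ideal process uses the complete replays in Step 4 and never aborts. It agrees with Algorithm 1 unless a supply list is too short. By Lemma 1(b), that has probability at most $Nm2^{-j}\le\beta/8$. We analyze the ideal process from now on.

Let $\mathbb E_t$ denote expectation given the rounds before $t$, and put
$$e_t(\theta)=\mathbb E_t[\rho_t(\theta)\wedge R]/\bar m.$$
Applying Lemma 1(a) in each environment gives
$$\sum_\theta p_t(\theta)e_t(\theta)\le1.\tag{3}$$
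Since $K_t$ is independent of $(\rho_t,Y_t)$ and $\mathbb P(K_t\ge r)=1/\omega(r)$, each $\theta$ satisfies
$$\mathbb E_tg_t=e_t/b^2,\qquad \mathbb E_tX_t=\mathbb E_t[Y_t\mathbf 1\{\rho_t\le R\}],\qquad \mathbb E_tX_t^2\le\mathbb E_t\,\omega(\rho_t\wedge R)\le1+e_t.\tag{4}$$
Also $0\le g_t\le1$ and $|X_t|\le b\le4/a$.

**Lemma 2.** *With probability at least $1-\beta/2$, every $\theta$ satisfies $\sum_{t=1}^Ne_t(\theta)\le3N$.*

**Proof.** By (3) and (4), each round multiplies the total weight by at most $1+b^{-2}$ in expectation. By Markov's inequality, with probability at least $1-\beta/4$,
$$\sum_\theta W_{N+1}(\theta)\le(4M/\beta)\,e^{N/b^2}.$$
For $g\in[0,1]$ we have $1/(1+g)\le1-g/2$. Hence $\mathbb E_t[1/(1+g_t)]\le\exp(-e_t/(2b^2))$. It follows that $\exp\big(\sum_{i\le t}e_i(\theta)/(2b^2)\big)/W_{t+1}(\theta)$ is a nonnegative supermartingale starting at 1. With probability at least $1-\beta/4$, its final value is at most $4M/\beta$ for every $\theta$. On both events,
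$$\sum_te_t(\theta)\le2N+4b^2\ln(4M/\beta)\le3N.\qquad∎$$

**Accuracy.** Apply (2) to $\sum_t(X_t-\mathbb E_tX_t)$ with $A=8/a$, $v=4N$ and $y=Na$. The right side is at most $2\exp(-Na^2/14)\le\beta/(8M)$. On the event of Lemma 2, (4) gives $V\le4N$. Since $\mathbb E_tY_t(\theta)=u(\theta)$, outside a further event of probability $\beta/8$ every $\theta$ satisfies
$$\Big|\frac1N\sum_tX_t(\theta)+\Delta(\theta)-u(\theta)\Big|\le a,\qquad \Delta(\theta):=\frac1N\sum_t\mathbb E_t[Y_t(\theta)\mathbf 1\{\rho_t(\theta)>R\}].$$
On the event of Lemma 2 we also have
$$\frac1N\sum_t\mathbb P_t(\rho_t(\theta)>R)\le\frac{3\bar m}{R}=\frac3b.\tag{5}$$
If $b=b^*$, this gives $|\Delta(\theta)|\le a$.

If $b<b^*$, condition on Stage 1. The $N'$ records for $\theta$ in Stage 2 are independent and bounded by 1. Their mean is $\Delta(\theta)$, because a real trial and a complete replay have the same joint law with the pilots. By (5), each has variance at most $3/b$. Since $b<b^*$ implies $a<3/b$, inequality (2) gives
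$$\mathbb P(|\hat\Delta(\theta)-\Delta(\theta)|\ge a)\le2\exp\Big(-\frac{N'a^2}{6/b+4a/3}\Big)\le2e^{-Na^2/10}\le\frac\beta{8M}.$$
In both cases $|\hat u-u|\le2a=\varepsilon/2$ for all designs. The total failure probability is at most $\beta/8+\beta/2+\beta/8+\beta/8<\beta$.

**Cost.** No environment receives more than $2R\le q$ trials. We have
$$\mathbb EK_t=\sum_{r\le R}1/\omega(r)\le\bar m(1+\ln b)\le\bar mh/2,$$
so Stage 1 costs at most $N\bar mh\tau$.

Stage 2 runs only if $q<2\bar mb^*\le32\bar m/\varepsilon$, and then $b\ge q/(4\bar m)$. It costs at most
$$\lceil M/R\rceil\,N'\cdot2R\tau\le4N\tau(M/b+\bar m)\le4N\tau(4M\bar m/q+\bar m).$$
This proves the second bound in (1) for $q\ge2\bar m$.

Finally, running each design once in each of $N$ new environments has cap 1 and costs at most $NM\tau$. It has the required accuracy by Hoeffding's inequality. This proves the first bound in (1). It also covers $q<2\bar m$, where $M\le2M\bar m/q$. ∎

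## B Proof of Theorem 2

**Lemma 3.** *Suppose the learner enters a selector for the first time while subgoal $i$ is active. It leaves through port $\theta_i$ within $5\lceil\log_2n\rceil$ steps. From then on, its greedy policy also leads through that port. At no time does its greedy policy lead through another port.*

**Proof.** Consider a node splitting between $t$ and $t+1$. All its Q-values are zero on entry. Write $\varphi=\Phi_i(s)$ and $\psi=\Phi_i(\ell)$, so that
$$\psi/\varphi=\exp\big((2(t-\theta_i)+1)/w_2\big).$$

Suppose $\theta_i\le t$, so that $\gamma\psi>\varphi$. The learner moves $s\to\ell\to s$ and sets
$$Q(s,0)=\alpha(\gamma\psi-\varphi)>0,\qquad Q(\ell,0)=\alpha\big(\gamma\varphi-\psi+\gamma Q(s,0)\big)<\alpha(\gamma-1)\psi<0.$$
The bound on $Q(\ell,0)$ uses $Q(s,0)<\psi-\varphi$. The learner moves to $\ell$ again, and $Q(s,0)$ stays positive because $\max Q(\ell,\cdot)=0$. It then takes action 1, sets $Q(\ell,1)=\alpha(\gamma-1)\psi>Q(\ell,0)$, and enters the left child on its fifth step. Action 1 is never chosen at $s$ by the greedy rule.

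Suppose $\theta_i>t$, so that $\gamma\varphi>\psi$. The first two moves set
$$Q(s,0)=\alpha(\gamma\psi-\varphi)<\alpha(\gamma-1)\varphi<0,\qquad Q(\ell,0)=\alpha(\gamma\varphi-\psi)>0.$$
The learner takes action 1, sets $Q(s,1)=\alpha(\gamma-1)\varphi>Q(s,0)$, and enters the right child on its fourth step. Action 1 is never chosen at $\ell$ by the greedy rule.

In both cases the node is not visited again. The lemma follows by descending the tree. ∎

**Lemma 4.** *In the parity domain, the expected score of $\theta$ in environment $\xi$ is $\kappa_\theta\chi_\theta(\xi)$. In the context domain it is $\kappa_{I,\theta_I}\xi_{\theta_I}$. The coefficients do not depend on the signs and exceed $\delta/4$. The same holds for the discounted value of the final greedy policy if $\gamma\ge1-\varepsilon/\tau$.*

**Proof.** After a passage, the learner follows its route to the sink in at most $k(5\lceil\log_2n\rceil+1)\le\tau/2$ steps. The number of steps does not depend on the signs. It therefore collects the final reward with probability at least
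$$1-(1-\delta/\tau)^{\tau/2}\ge1-e^{-\delta/2}\ge3\delta/8,$$
and otherwise it collects nothing.

By Lemma 3, the final greedy policy either follows the same route or never reaches the sink. Which case occurs does not depend on the signs, and the first has probability at least $3\delta/8$. In that case the expected time to the reward is at most $\tau/\delta+\tau/2$. Since $\gamma^T\ge1-(1-\gamma)T$ for integers $T\ge0$, the expected discount is at least $1-3\varepsilon/(2\delta)\ge13/16$. Finally, $(3/8)(13/16)>1/4$. ∎

The next lemma says that reading a few signs in each layer exposes only a few complete routes.

**Lemma 5.** *If $n\ge16$ and $2^k\ge2M$, there is a set $\Theta'\subseteq[n]^k$ of size $M$ with the following property. For every integer $1\le r\le n/16$ and all sets $V_1,\dots,V_k\subseteq[n]$ of size at most $r$, fewer than $2r$ designs lie in $V_1\times\dots\times V_k$.*

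**Proof.** Draw $M$ designs independently and uniformly. Fix $2r$ of them and one coordinate. If they take at most $r$ values there, then at least $r$ draws repeat one of at most $r$ earlier values. This has probability at most $\binom{2r}{r}(r/n)^r\le4^{-r}$. It happens in all $k$ coordinates with probability at most $4^{-rk}\le(2M)^{-2r}$.

There are at most $M^{2r}$ choices of the $2r$ designs, so the total failure probability is at most $\sum_{r\ge1}4^{-r}=1/3$. The case $r=1$ ensures that the designs are distinct. ∎

**Lemma 6.** *Let a method output $\hat v$ in a finite set $\mathcal V$, and let $P_0$ and $(P_v)_{v\in\mathcal V}$ be laws of its observations. Suppose the next observation has the same conditional law under $P_0$ and $P_v$, except at steps determined by the past, called $v$-tests. At a $v$-test it reveals a sign with conditional mean 0 under $P_0$ and $\pm\eta$ under $P_v$, where $0<\eta\le1/2$. Let $\Lambda_v$ be the expected number of $v$-tests under $P_0$, and let $\Lambda=\sum_v\Lambda_v$. Then*
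$$\frac1{|\mathcal V|}\sum_vP_v(\hat v=v)\le\frac1{|\mathcal V|}+\sqrt{\frac{\eta^2\Lambda}{2|\mathcal V|}}.$$

**Proof.** By the chain rule, each $v$-test contributes $-\frac12\ln(1-\eta^2)\le\eta^2$ to the divergence of $P_0$ from $P_v$. For the first $T$ observations, this divergence is therefore at most $\eta^2\Lambda_v$. Apply Pinsker's inequality to the event that the method has output $v$ by time $T$, and let $T\to\infty$. This gives
$$P_v(\hat v=v)\le P_0(\hat v=v)+\sqrt{\eta^2\Lambda_v/2}.$$
Average over $v$ and use concavity of the square root. ∎

**The hard distributions.** Take $\Theta'$ from Lemma 5 and set $\eta=4\varepsilon/\delta\le1/2$. Under $\mathcal D_0$ the signs are independent and uniform. Under $\mathcal D_\theta$ they have density $1+\eta\chi_\theta$ with respect to $\mathcal D_0$.

Distinct parities are orthogonal. By Lemma 4, under $\mathcal D_\theta$ we have $u(\theta)=\kappa_\theta\eta>\varepsilon$, and all other designs have value zero. An $\varepsilon$-correct method must therefore output $\theta$ with probability at least $3/4$.

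Say that a method *reads* $\xi_{i,v}$ when it leaves layer $i$ through port $v$. A design is *exposed* in an environment once all $k$ signs on its route have been read there. Under $\mathcal D_\theta$, any set of signs that omits one on the route of $\theta$ is uniform. A newly read sign is thus conditionally uniform unless it exposes $\theta$, in which case its conditional mean is $\pm\eta$.

Lemma 6 applies, with $\Lambda$ the expected number of exposed designs under $\mathcal D_0$, summed over environments. Since $M\ge2$, it gives
$$\Lambda\ge\frac{M}{8\eta^2}=\frac{M\delta^2}{128\varepsilon^2}.\tag{6}$$

Let $B$ be the cost of the method, and let $r_e$ be the number of passages in environment $e$. Each interaction is a passage with conditional probability at most $\delta/\tau$, so
$$\mathbb E\sum_er_e\le\delta B/\tau.\tag{7}$$
One passage allows at most one sign to be read in each layer. By Lemma 5, environment $e$ exposes at most $2r_e$ designs if $r_e\le n/16$. It always exposes at most $M$.

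**Part (a).** Set $\delta=\min\{1,n/(100q)\}$. The assumptions on $q$ and $\varepsilon$ give $\delta\ge8\varepsilon$.

Condition on the history up to the first passage in environment $e$. By the cap, the number of further passages there is stochastically dominated by $\mathrm{Bin}(q\tau,\delta/\tau)$. Since $n/16$ is an integer and is at least $k$,
$$\mathbb P(r_e>n/16\mid r_e\ge1)\le\Big(\frac{16\,\mathrm e\,q\delta}{n}\Big)^{n/16}\le2^{-n/16}\le\frac1M.$$
The expected number of designs exposed in $e$ is therefore at most $2\,\mathbb Er_e+\mathbb P(r_e\ge1)\le3\,\mathbb Er_e$. By (7), $\Lambda\le3\delta B/\tau$. Together with (6), this gives
$$B\ge\frac{M\tau\delta}{384\,\varepsilon^2}.$$

**Part (b).** Set $\delta=1$. Environment $e$ exposes at most $r_e\max\{2,16M/n\}$ designs. Then (6) and (7) give
$$B\ge\frac{\tau}{128\,\varepsilon^2}\min\{M/2,\ n/16\}.\qquad∎$$

These proofs, and those in Appendix C, count only interactions at the gate. The bounds therefore survive if the exact value of the greedy policy is reported for free after each trial, including shortened trials. That value is zero if the trial had no passage. Otherwise it can be computed by letting the learner finish its route.

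## C Proof of Theorem 3

**Part (a).** Set $\delta=1$. The derivations of (6) and (7) do not use Lemma 5, so they apply to $\Theta'=[n]^k$. By Lemma 3, a single-design method reads signs on only one route in each environment. It exposes at most $\mathbf 1\{r_e\ge1\}$ designs there. Hence $\Lambda\le B/\tau$, and $B\ge n^k\tau/(128\varepsilon^2)$.

**Part (b).** Set $\delta=1$ and $\eta=16\varepsilon\le1/2$, and draw $\theta^*$ uniformly from $[n]^k$. In each environment, let $I$ be uniform on $[k]$. Given $I$, let the signs be independent, with mean $\eta$ at port $\theta^*_I$ and mean zero elsewhere. By Lemma 4,
$$u(\theta)=\frac\eta k\sum_{i=1}^k\kappa_{i,\theta_i}\mathbf 1\{\theta_i=\theta^*_i\},\qquad\kappa_{i,v}>\frac14.$$
Each wrong coordinate loses more than $4\varepsilon/k$, so an $\varepsilon$-optimal design has at least $3k/4$ correct coordinates. An $\varepsilon$-correct method therefore satisfies
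$$\sum_{i=1}^k\mathbb P(\hat\theta_i=\theta^*_i)\ge\frac{9k}{16}.\tag{8}$$

Let $T_i$ count the signs read in environments with $I=i$, and set $T=n/(8\eta^2)$. The method learns $I$ before it can read a sign. We may thus modify it to stop, with an arbitrary output, just before $T_i$ would exceed $T$.

Fix all coordinates of $\theta^*$ other than $i$, and apply Lemma 6 to the $i$th coordinate of the modified method's output. Here $P_v$ is the law with $\theta_i^*=v$, and $P_0$ makes all signs uniform when $I=i$. A $v$-test is a first reading of $\xi_v$ in an environment with $I=i$, so $\Lambda\le T$. Hence
$$\mathbb P(\hat\theta_i=\theta_i^*)\le\mathbb P(T_i>T)+\frac1n+\frac14\le\frac{\mathbb ET_i}{T}+\frac38.$$
Each reading requires its own passage, so $\sum_i\mathbb ET_i\le B/\tau$. Summing over $i$ and comparing with (8) gives
$$B\ge\frac{3kT\tau}{16}=\frac{3\,kn\tau}{2^{15}\,\varepsilon^2}.\qquad∎$$
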